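# EXPLORATION AS A PLUG-IN: A FORGETFUL ELLIPTICAL BONUS MAKES LOCAL POLICY ASCENT GLOBAL IN LOW-RANK MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In practice, reinforcement learning (RL) agents explore by adding a novelty bonus to the reward and running a standard policy optimizer. Existing guarantees either redesign the optimizer or assume that the important states are already visited. We introduce *Lethe*, a reward-shaping module that sees only the $d$-dimensional embeddings of the previous batch of episodes. It works with every learner that satisfies a sufficient-ascent inequality: the learner takes conservative steps, and it makes progress when a one-step improvement is available on the states it visits. In linear MDPs with horizon $H$, *Lethe* turns local accuracy $\lambda$ into global accuracy $16dH\lambda$. The factor $dH$ is optimal for continuous bonus rules that ignore the task reward. An extension, *Lethe+*, learns the embedding in low-rank MDPs, given a finite realizable model class and a lower bound on action probabilities. As an application, log-barrier REINFORCE attains expected regret $\mathrm{poly}(|\mathcal S|,|\mathcal A|,H)\,T^{5/6}$ in every tabular MDP, from any initial distribution, with no change to its update rule. Finally, we give a four-state MDP in which every fixed bounded Markov reward leaves a policy that is suboptimal by a constant, yet locally optimal up to an error exponentially small in $H$.

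## 1 INTRODUCTION

Most exploration methods in deep RL are modules. RND [3] and E3B [2], for example, compute a bonus, add it to the reward, and leave the policy optimizer alone. *Litee* [1] takes this design to its simplest form, an elliptical bonus on an embedding that the agent already has. Its authors propose that any RL algorithm equipped with this module has sub-linear regret. Their analysis, however, treats one variant of DQN, keeps a term linear in the number of episodes, and leaves open a dependence between regression targets. It proves nothing about the plug-in version.

The difficulty is that policy optimizers are local. They improve the policy on the states it visits and promise nothing elsewhere. A learner may avoid a good state because its own policy is poor there, and the policy stays poor because the state is avoided. Classical analyses rule this out through a *distribution mismatch coefficient* [4; 5], which amounts to assuming that exploration has been solved. Optimistic algorithms [8; 10] need no such assumption, but they prescribe the update on unvisited states too, so they are not modules.

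We ask whether one reward-shaping rule can make a whole class of local optimizers find a global optimum. The answer is yes, after two changes to *Litee*. The covariance matrix is rebuilt from the latest batch, and each outer product is divided by its own bonus. The first change lets an abandoned state become novel again. The second makes the bonus the gradient of a bounded potential, so that a learner taking small steps cannot make lasting gains by chasing it.

This paper makes three contributions.

- **A plug-in guarantee.** If the embedding is accurate on the states that the current policy visits, then local optimality under that policy's bonus implies global near-optimality (Theorem 4.2). This gives a regret bound for every learner satisfying a sufficient-ascent inequality (Theorem 4.4). The bound extends to learned embeddings in low-rank MDPs, given a finite realizable model class and a floor on action probabilities (Theorem 4.5).
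- **Lower bounds.** No fixed bounded Markov reward has the same effect, even one designed with full knowledge of the MDP (Theorem 4.6). The factor $dH$ is optimal among continuous reward-blind rules (Theorem 4.7).
- **Standard learners qualify.** We verify the inequality for tabular log-barrier REINFORCE, and for KL-penalized proximal policy optimization over a sufficiently rich set of policies (Section 5).

The rates are polynomial and are governed by the learner's own local rate. We do not obtain the $\sqrt T$ rate stated in [1].

## 2 RELATED WORK

**Local policy optimization.** Kakade and Langford [4] bound global suboptimality by a local gap times a mismatch coefficient. Analyses of policy gradient follow the same pattern [5; 6]. For log-barrier REINFORCE in discounted MDPs, Zhang et al. [7] prove $\widetilde O(T^{5/6})$ regret when the initial distribution covers every state. In the episodic setting, Corollary 5.1 obtains this exponent with no coverage assumption.

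**Exploration in policy optimization.** PC-PG [9] restarts its optimizer from a stored policy cover. Recent optimistic actor-critic methods treat linear and low-rank MDPs [12; 13]. The closest works are Optimistic NPG [10] and dilated bonuses [11]. Both use bonuses tied to the current policy's distribution, an idea we adopt. Both also rely on an exponential-weights update at every state and on their own value estimators. They achieve better rates than ours for these particular algorithms. To our knowledge, no earlier result gives a coverage-free guarantee for a reward-only module over a class of local learners.

**Reward shaping.** Potential-based shaping preserves optimal policies [16], and informative shaping can accelerate optimistic algorithms [17]. Using the gradient of a concave function of the occupancy measure as a reward goes back to [14; 15]. Theorem 4.6 separates such policy-dependent rewards from all fixed Markov rewards.

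**Tools.** Our matrix is a regularized form of the $\ell_1$ Lewis position [18], and the iteration that computes it is due to Cohen and Peng [19]. Weighting samples by inverse bonuses also appears in corruption-robust bandits [20]. We use replace-one stability [27], the likelihood analysis of low-rank MDPs [21; 22], coverability [23], and barycentric spanners [29]. Our condition on the learner is modeled on sufficient-decrease conditions in nonconvex optimization [26].

## 3 METHODOLOGY

We write $\|x\|_{\mathbf A}=\sqrt{x^\top\mathbf Ax}$ and $[K]=\{1,\dots,K\}$. The Hellinger distance $D$ is defined by $D(\mu,\nu)^2=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$. It satisfies $\mathrm{TV}^2\le D^2\le\mathrm{KL}$.

### 3.1 PRELIMINARY

We consider an episodic MDP with a countable state space $\mathcal S$, a finite action set $\mathcal A$, horizon $H$, kernels $P_h$, and an arbitrary initial distribution. The transition $z_h=(s_h,a_h,s_{h+1})$ earns reward $r_h(z_h)\ge0$. The total reward from any state and step is at most $1$. Policies are Markov and may be randomized. We write $J(\pi)$ for the expected return, $J^*$ for its supremum, and $V^*_h$ for the optimal value function.

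For a shaped reward $\tilde r$, let $\tilde Q^\pi_h$ and $\tilde V^\pi_h$ be the value functions of $\pi$. The **local gap** is the most that can be gained by changing the policy at a single step:

$$\mathrm{gap}(\pi,\tilde r)=\max_{h\in[H]}\ \mathbb E^\pi\Big[\max_a\tilde Q_h^\pi(s_h,a)-\tilde V_h^\pi(s_h)\Big].\tag{1}$$

Learning proceeds in $K$ rounds of $n$ episodes each, and $T=nK$. At the start of round $k$, the learner holds a policy $\pi_k$ and the module holds a shaped reward $\tilde r_k$. The learner observes $n$ independent episodes of $\pi_k$, labeled with $\tilde r_k$, and outputs $\pi_{k+1}$. We write $\tilde J_k$ for the expected return under $\tilde r_k$, and $D_k$ for the Hellinger distance between the trajectory laws of $\pi_k$ and $\pi_{k+1}$. Regret is measured in the true reward:

$$\mathrm{Regret}_T=n\sum_{k=1}^K\big(J^*-J(\pi_k)\big).$$

### 3.2 *Lethe*: A BONUS THAT FORGETS

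An embedding consists of maps $\phi_h$ from transitions to the unit ball of $\mathbb R^d$. It may depend only on $(s_h,a_h)$, or only on the next state as in [1]. Fix $\lambda\in(0,1]$ and $B\ge1$. For a positive definite matrix $\mathbf A$ and a distribution $\mu$ on the unit ball, define

$$\beta_{\mathbf A}(\phi)=\|\phi\|_{\mathbf A^{-1}},\qquad \mathcal T_\mu(\mathbf A)=\frac{\mathbf I}{B^2}+\frac1\lambda\,\mathbb E_{\phi\sim\mu}\left[\frac{\phi\phi^\top}{\beta_{\mathbf A}(\phi)}\right],\tag{2}$$

where the fraction is zero at $\phi=0$. The equation $\mathbf A=\mathcal T_\mu(\mathbf A)$ has a unique solution $\mathbf A(\mu)$ (Lemma C.1). We abbreviate $\beta_\mu=\beta_{\mathbf A(\mu)}$. The analysis assumes that the equation is solved exactly. Appendix A gives a geometrically convergent iteration.

To allow the embedding to change, we divide the rounds into $m$ consecutive epochs, fixed in advance. For a fixed embedding, take $m=1$.

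---

**Algorithm 1** *Lethe*

1. **For** each epoch:
2. &emsp;Choose an embedding, possibly using all earlier data.
3. &emsp;**For** each round $k$ of the epoch:
4. &emsp;&emsp;If $k$ is the first round of the epoch, set $\tilde r_k=r$.
5. &emsp;&emsp;Otherwise, for each $h$, let $\hat\mu_{k-1,h}$ be the empirical distribution of $\phi_h(z_h)$ in round $k-1$. Set $\mathbf A_{k,h}=\mathbf A(\hat\mu_{k-1,h})$ and $\tilde r_{k,h}(z)=r_h(z)+7\beta_{\mathbf A_{k,h}}(\phi_h(z))$.
6. &emsp;&emsp;Let the learner run round $k$ with reward $\tilde r_k$.

---

The bonus is computed without access to the task reward, the policy, or the update rule. Since $\mathbf A(\mu)\succeq B^{-2}\mathbf I$, we have $\beta_\mu\le B$. Shaped returns therefore lie in $[0,R]$, where

$$R=8BH.$$

### 3.3 *Lethe+*: LEARNING THE EMBEDDING

Let $\mathcal M$ be a finite class of transition kernels of the form $P(s'|s,a)=\phi^P(s,a)^\top\psi^P(s')$, with factors in $\mathbb R^d$. We require $\|\phi^P(s,a)\|_2\le1$, and $\|\sum_{s'}g(s')\psi^P(s')\|_2\le B$ for every $g:\mathcal S\to[0,1]$.

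*Lethe+* uses epochs of equal length. At the start of each epoch and for each $h$, it computes a maximum likelihood estimate $\hat P\in\mathcal M$ from all earlier step-$h$ transitions. It then uses $\phi^{\hat P}$ as the step-$h$ embedding.

## 4 THEORETICAL ANALYSIS

### 4.1 FROM LOCAL TO GLOBAL OPTIMALITY

The embedding has to be good only on the states that the current policy visits.

**Definition 4.1.** *Accurate embedding.* An embedding is *accurate at $\pi$* if, for every $h$ and every $g:\mathcal S\to[0,1]$, there is a vector $w$ such that $\|w\|_2\le B$, $w^\top\phi_h\ge0$ everywhere, and

$$\mathbb E^\pi\Big[\max_a\big|\mathbb E_{s'\sim P_h(\cdot|s_h,a)}[g(s')-w^\top\phi_h(s_h,a,s')]\big|\Big]\le\lambda.\tag{3}$$

The features of a linear MDP [8] satisfy (3) with zero error at every policy, with $B=\sqrt d$ under the usual normalization. In a tabular MDP, so does the one-hot encoding of the next state, with $d=|\mathcal S|$ and $B=\sqrt{|\mathcal S|}$.

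**Theorem 4.2.** *Suppose that the embedding is accurate at $\pi$, and let $\mu_h$ be the law of $\phi_h(z_h)$ under $\pi$. Let $\tilde r_h(z)=r_h(z)+7\beta_h(\phi_h(z))$, where $\frac12\beta_{\mu_h}\le\beta_h\le2\beta_{\mu_h}$. Then*

$$\mathrm{gap}(\pi,\tilde r)\le\lambda\quad\Longrightarrow\quad J(\pi)\ge J^*-16dH\lambda.$$

This alone does not give a learning guarantee. The bonus moves whenever the policy does, so the learner might cycle without ever reaching a small gap. The next condition excludes this.

**Definition 4.3.** *Ascending learner.* Let $N$ be the number of rounds with $\mathrm{gap}(\pi_k,\tilde r_k)>\lambda$. For $0<\kappa\le\lambda$ and $\xi\ge0$, the learner is *$(\kappa,\xi)$-ascending* if, on the rewards it receives,

$$\mathbb E\sum_{k=1}^K\big[\tilde J_k(\pi_{k+1})-\tilde J_k(\pi_k)\big]\ \ge\ \kappa\,\mathbb EN+80R\,\mathbb E\sum_{k=1}^KD_k^2-\xi K.\tag{4}$$

The first term on the right asks for progress when a local improvement exists. The second limits the step size. The third allows for noise. The condition says nothing about unvisited states, on which the policy may deteriorate arbitrarily. It does require a policy class rich enough to exploit the improvements in (1).

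**Theorem 4.4.** *Run a $(\kappa,\xi)$-ascending learner with Algorithm 1, and put $\varepsilon=16dH\lambda$. Let $p$ be the expected fraction of rounds with $J(\pi_k)<J^*-\varepsilon$. Let $p_{\rm emb}$ be the expected fraction of rounds in which the embedding is not accurate at $\pi_k$. Then*

$$p\le\frac1\kappa\left(\frac{2Rm}{K}+\frac{4Rd}{n}+\xi\right)+p_{\rm emb},\qquad \mathbb E\,\mathrm{Regret}_T\le(\varepsilon+p)\,T.\tag{5}$$

For tabular MDPs and linear MDPs with known features, we have $m=1$ and $p_{\rm emb}=0$. For unknown features, the following bound applies.

**Theorem 4.5.** *Suppose that $P_h\in\mathcal M$ for all $h$, and that every $\pi_k$ gives every action probability at least $\rho>0$. Then Lethe+ satisfies*

$$p_{\rm emb}\le\frac H\lambda\left(\frac dm+m\sqrt{\frac{2\log|\mathcal M|}{\rho T}}\right).$$

These three theorems are proved in Appendix B.

### 4.2 WHAT REWARD SHAPING CANNOT DO

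One might expect that a designer who knows the MDP could remove its local optima with a well-chosen dense reward. This is false unless the learner resolves exponentially small gaps.

**Theorem 4.6.** *For every $H$, there is an MDP with four states and three actions with the following property. For every reward $\tilde r=(\tilde r_h(s,a,s'))$ with values in $[-1,1]$, some deterministic policy $\pi$ satisfies*

$$J(\pi)\le J^*-\frac1{48},\qquad \mathrm{gap}(\pi,\tilde r)\le\varepsilon_H:=2H\,(2/3)^{\lfloor(H-1)/8\rfloor}.$$

The theorem has two consequences. First, the reward must move. For a fixed $\tilde r$ and any $\lambda\ge\varepsilon_H$, the learner that stays at $\pi$ is $(\lambda,0)$-ascending and has linear regret. Second, small gaps alone are not enough. A learner that knows $\tilde r_k$ and may jump freely can have an exponentially small gap in every round, and linear regret, under any bounded Markov shaping.

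The cumulative bonus of [1] loses the property in Theorem 4.2 already for $H=2$. Suppose that the agent can exit for reward $1/2$, or continue and then choose between rewards $0$ and $1$. With one-hot next-state embeddings, that bonus is $\alpha/\sqrt{\text{ridge}+\text{count}}$. Once every state has been visited more than $16\alpha^2$ times, all bonuses stay below $1/4$ forever. From then on, the policy that exits, and would choose $0$ if it continued, has zero gap.

Our last lower bound concerns the factor $dH$. A *reward-blind rule* is a continuous map from policies $\pi$ to bonus functions $b^\pi$. It may depend on the transition kernels, but not on $r$.

**Theorem 4.7.** *For $d\ge3$ and $H\ge2$, there are transition kernels on $d$ states with the following property. For every reward-blind rule and every $\lambda>0$, there are a reward $r$ and a policy $\pi$ such that*

$$\mathrm{gap}(\pi,r+b^\pi)\le\lambda,\qquad J^*-J(\pi)\ge\tfrac12\min\{\tfrac12,\ (d-2)(H-1)\lambda\}.$$

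Both lower bounds are proved in Appendix E.

## 5 APPLICATIONS

We now verify (4) for two standard learners. The proofs are in Appendix D.

### 5.1 REINFORCE

Let $S=|\mathcal S|$ be finite, and let $\pi_\theta$ be the softmax policy with one parameter for each $(h,s,a)$. Log-barrier REINFORCE [28; 5; 7] uses the regularizer

$$\Omega(\theta)=\tau\sum_{h,s,a}\log\big(|\mathcal A|\,\pi_{\theta,h}(a|s)\big).$$

It starts from $\theta_1=0$ and sets $\theta_{k+1}=\theta_k+\eta\hat g_k$, where

$$\hat g_k=\nabla\Omega(\theta_k)+\frac1n\sum_{i=1}^nG^i\sum_{h=1}^H\nabla\log\pi_{\theta_k,h}(a_h^i|s_h^i)$$

and $G^i$ is the observed return of episode $i$.

**Corollary 5.1.** *With $\tau=\lambda/(S|\mathcal A|)$ and $\eta=1/(160RH)$, this learner is ascending with $\kappa=\eta\tau^2/2$ and $\xi=R/(160n)$. Run it with Lethe on the one-hot next-state embedding, with $\lambda=\varepsilon/(16SH)$ for some $\varepsilon\in(0,1]$. Then, in every tabular MDP and for every initial distribution,*

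$$p=O\left(\frac{S^5|\mathcal A|^2H^5}{\varepsilon^2}\Big(\frac1K+\frac Sn\Big)\right).$$

*Taking $n=K=\sqrt T$ and $\varepsilon=T^{-1/6}$ gives expected regret $\mathrm{poly}(S,|\mathcal A|,H)\,T^{5/6}$.*

### 5.2 PROXIMAL POLICY OPTIMIZATION

Let $\tilde Q_{k,h}$ be the action-value function of $\pi_k$ under $\tilde r_k$. The KL-penalized surrogate [24; 25] is

$$U_k(\pi)=\sum_{h=1}^H\mathbb E^{\pi_k}\Big[\sum_a(\pi_h-\pi_{k,h})(a|s_h)\,\tilde Q_{k,h}(s_h,a)-\gamma\,\mathrm{KL}\big(\pi_{k,h}(\cdot|s_h)\,\|\,\pi_h(\cdot|s_h)\big)\Big].$$

Set $\gamma=83RH$, $\rho=\lambda/(4R|\mathcal A|)$, and $t=\lambda\rho/(8\gamma)$. For a decision rule $u$, let $u^\rho=(1-|\mathcal A|\rho)u+\rho$. Call a set $\mathcal C_k$ of policies *rich* if it has the following three properties.

- All action probabilities of its members are at least $\rho$.
- It contains $\pi_k$.
- For each $h$, it contains the policy obtained from $\pi_k$ by replacing $\pi_{k,h}$ with $(1-t)\pi_{k,h}+tu^\rho$, for some rule $u$ that is within $\lambda/4$ of greedy for $\tilde Q_{k,h}$ at every state.

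**Proposition 5.2.** *Suppose that each $\pi_{k+1}$ lies in a rich set $\mathcal C_k$ and maximizes $U_k$ over it up to expected error $\xi$. Then the learner is $(\kappa,\xi)$-ascending with $\kappa=\lambda^2\rho/(32\gamma)$.*

Here $\xi$ is the excess risk of a supervised problem on the learner's own batch. Controlling it requires no exploration of the state space.

**Corollary 5.3.** *Suppose that $P_h\in\mathcal M$ for all $h$ and that the mean rewards are known. For every $\varepsilon\in(0,1]$, there are finite rich sets such that empirical maximization of $U_k$, run with Lethe+, has expected regret at most $2\varepsilon T$ for some*

$$T=\mathrm{poly}(d,H,B,|\mathcal A|,\log|\mathcal M|,1/\varepsilon).$$

This corollary bounds the number of samples. We do not bound the cost of its two maximization steps.

## 6 CONCLUSION

Exploration in linear and low-rank MDPs can be supplied by a reward-shaping module, for every learner that makes conservative local progress. Learned embeddings are covered given a realizable model class and a floor on action probabilities. The bonus follows the current policy, and in doing so it removes local optima that no fixed bounded Markov reward can remove.

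Two questions raised by [1] remain open. We do not know whether a comparable class of learners achieves $\sqrt T$ regret. We also do not prove that an embedding trained on the Bellman loss alone satisfies Definition 4.1.

## A IMPLEMENTATION

For $0<c\le1$, the relation $\mathbf A'\succeq c\mathbf A$ implies $\beta_{\mathbf A'}\le\beta_{\mathbf A}/\sqrt c$. Hence

$$\mathbf A'\succeq c\mathbf A\quad\Longrightarrow\quad\mathcal T_\mu(\mathbf A')\succeq\sqrt c\,\mathcal T_\mu(\mathbf A).\tag{6}$$

To compute $\mathbf A(\mu)$, start from $B^{-2}\mathbf I$ and iterate $\mathcal T_\mu$. The fixed-point equation gives $\|\mathbf A(\mu)\|\le1+\|\mathbf A(\mu)\|^{1/2}/\lambda$, so $\|\mathbf A(\mu)\|\le4/\lambda^2$. By (6), the $j$-th iterate lies between $c_0^{2^{-j}}\mathbf A(\mu)$ and $\mathbf A(\mu)$, where $c_0=(\lambda/2B)^2$. Each iteration costs $O(nd^2+d^3)$ operations.

For one-hot embeddings there is a closed form. A state with empirical frequency $\hat p$ in the previous batch has

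$$\beta=\frac{2\lambda}{\hat p+\sqrt{\hat p^2+4\lambda^2/B^2}}.$$

## B PROOF

The proofs use a loss $L$, its minimum $\Phi$, and its excess $X$:

$$L(\mu,\mathbf A)=\mathbb E_\mu\beta_{\mathbf A}+\frac\lambda2\Big[\log\det(B^2\mathbf A)+B^{-2}\operatorname{tr}\mathbf A^{-1}-d\Big],$$

$$\Phi(\mu)=\min_{\mathbf A\succ0}L(\mu,\mathbf A),\qquad X(\mu,\mathbf A)=L(\mu,\mathbf A)-\Phi(\mu).$$

Their properties are established in Appendix C.

### B.1 PROOF OF THEOREM 4.2

Let $g_h=\max\{V_h^*-\tilde V_h^\pi,0\}$. Shaped rewards are nonnegative, so $g_h$ takes values in $[0,1]$. We show by backward induction that $\mathbb E^\pi g_h(s_h)\le2\lambda$. This holds at $h=H+1$, where $g_{H+1}=0$.

Assume that it holds at $h+1$. Take $w$ from Definition 4.1 for $g=g_{h+1}$, and let $e(s_h)$ denote the maximum inside (3). Since $w^\top\phi_h\ge0$,

$$\mathbb E_{\mu_h}|w^\top\phi|\le\mathbb E^\pi g_{h+1}(s_{h+1})+\mathbb E^\pi e(s_h)\le3\lambda.$$

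Put $x=\|w\|_{\mathbf A(\mu_h)}$. By Cauchy–Schwarz, $|w^\top\phi|\le x\,\beta_{\mu_h}(\phi)$ for every $\phi$. The fixed-point equation then gives

$$x^2=\frac{\|w\|_2^2}{B^2}+\frac1\lambda\,\mathbb E_{\mu_h}\frac{(w^\top\phi)^2}{\beta_{\mu_h}(\phi)}\le1+3x.$$

Thus $x\le7/2$, and $w^\top\phi\le7\beta_h(\phi)$ for every $\phi$, visited or not.

Let $a^*$ be an optimal action at state $s$ for the true reward. Then

$$V_h^*(s)-\tilde Q_h^\pi(s,a^*)=\mathbb E\big[V_{h+1}^*(s')-\tilde V_{h+1}^\pi(s')-7\beta_h(\phi_h)\,\big|\,s,a^*\big]\le\mathbb E\big[g_{h+1}(s')-w^\top\phi_h\,\big|\,s,a^*\big]\le e(s).$$

Therefore $g_h(s)\le e(s)+\max_a\tilde Q_h^\pi(s,a)-\tilde V_h^\pi(s)$. Taking expectations gives $\mathbb E^\pi g_h(s_h)\le2\lambda$, which completes the induction.

Finally, $\mathbb E_{\mu_h}\beta_h\le2\lambda d$ by Lemma C.1. Hence

$$J^*\le\mathbb E\,\tilde V_1^\pi(s_1)+2\lambda\le J(\pi)+14dH\lambda+2\lambda\le J(\pi)+16dH\lambda.\qquad\square$$

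### B.2 PROOF OF THEOREM 4.4

Write $\mathcal D=\mathbb E\sum_kD_k^2$. Consider a round $k$ that is not the first of its epoch. For any $j$, let $\mu_{j,h}$ be the law under $\pi_j$ of this epoch's step-$h$ embedding. By data processing, $D(\mu_{j,h},\mu_{j+1,h})\le D_j$.

The embedding and $\pi_{k-1}$ are fixed before round $k-1$ is sampled. Lemma C.4 therefore gives $\mathbb EX(\mu_{k-1,h},\mathbf A_{k,h})\le Bd/n$. By Lemma C.3 and the triangle inequality for $D$,

$$\mathbb EX(\mu_{k,h},\mathbf A_{k,h})\le\frac{2Bd}n+18B\,\mathbb ED_{k-1}^2,\tag{7}$$

$$\mathbb EX(\mu_{k+1,h},\mathbf A_{k,h})\le\frac{2Bd}n+36B\,\mathbb E\big[D_{k-1}^2+D_k^2\big].\tag{8}$$

**Step 1: the total improvement available to any learner.** The second term of $L$ does not depend on $\mu$. Hence

$$\tilde J_k(\pi_{k+1})-\tilde J_k(\pi_k)=J(\pi_{k+1})-J(\pi_k)+7\sum_h\big[L(\mu_{k+1,h},\mathbf A_{k,h})-L(\mu_{k,h},\mathbf A_{k,h})\big].$$

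In the first round of an epoch, the sum over $h$ is absent. Each bracket is at most

$$\Phi(\mu_{k+1,h})-\Phi(\mu_{k,h})+X(\mu_{k+1,h},\mathbf A_{k,h}).$$

The differences of $J$ telescope to at most $1$. Within each epoch and for each $h$, the differences of $\Phi$ telescope to at most $B$, by Lemma C.1. Using (8) and $R=8BH$, we obtain

$$\mathbb E\sum_k\big[\tilde J_k(\pi_{k+1})-\tilde J_k(\pi_k)\big]\le Rm+\frac{2RdK}n+63R\,\mathcal D.$$

Comparing this with (4) gives

$$\kappa\,\mathbb EN+17R\,\mathcal D\le Rm+\frac{2RdK}n+\xi K.\tag{9}$$

**Step 2: the bonus tracks the policy.** Call a round *stale* if it is not the first of its epoch and $X(\mu_{k,h},\mathbf A_{k,h})>\lambda/6$ for some $h$. Let $N'$ be the number of stale rounds. By Markov's inequality and (7),

$$\lambda\,\mathbb EN'\le\frac{12BHdK}n+108BH\,\mathcal D\le\frac{2RdK}n+14R\,\mathcal D.$$

Since $\kappa\le\lambda$, combining this with (9) yields

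$$\kappa\,\mathbb E[N+N']\le Rm+\frac{4RdK}n+\xi K.$$

**Step 3: the remaining rounds are near-optimal.** Consider a round that is not the first of its epoch, is not stale, has gap at most $\lambda$, and has an accurate embedding. By Lemma C.2(i), its bonus satisfies the hypothesis of Theorem 4.2. Hence $J(\pi_k)\ge J^*-\varepsilon$.

There are $m\le Rm/\kappa$ first rounds. Adding up the four kinds of exceptional rounds and dividing by $K$ proves the bound on $p$. The regret bound follows because $J^*-J(\pi_k)\le1$. $\square$

### B.3 PROOF OF THEOREM 4.5

Fix $h$. Let $\hat P_j$ be the estimate used in epoch $j$, and let $\nu_j$ be the law of $s_h$ averaged over the policies of that epoch. Define

$$e_j(s)=\max_a\mathrm{TV}\big(\hat P_j(\cdot|s,a),P_h(\cdot|s,a)\big).$$

Given $g$, take $w=\sum_{s'}g(s')\psi^{\hat P_j}(s')$. Then $\|w\|_2\le B$, and $w^\top\phi_h$ is the conditional mean of $g$ under $\hat P_j$, which is nonnegative. The left side of (3) is at most $\mathbb E^{\pi_k}e_j(s_h)$. By Markov's inequality and a union bound over $h$, it suffices to prove

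$$\frac1m\,\mathbb E\sum_j\mathbb E_{\nu_j}e_j\le\frac dm+m\sqrt{\frac{2\log|\mathcal M|}{\rho T}}.\tag{10}$$

**Error on earlier epochs.** For $P\in\mathcal M$ and an episode $i$, let $\delta_i(P)$ be the mean of $D(P(\cdot|s_h,a_h),P_h(\cdot|s_h,a_h))^2$ under that episode's policy. Given the past, the square root of the episode's step-$h$ likelihood ratio $P/P_h$ has mean $1-\delta_i(P)/2\le e^{-\delta_i(P)/2}$. So, over the episodes before epoch $j$, the product of these square roots times $\exp(\frac12\sum_i\delta_i(P))$ has mean at most $1$.

The likelihood ratio of $\hat P_j$ is at least $1$. Summing over $P\in\mathcal M$ gives $\mathbb E\exp(\frac12\sum_i\delta_i(\hat P_j))\le|\mathcal M|$. By Jensen's inequality, $\mathbb E\sum_i\delta_i(\hat P_j)\le2\log|\mathcal M|$.

Each epoch has $T/m$ episodes, and each action has probability at least $\rho$. Thus $\mathbb E\sum_{l<j}\mathbb E_{\nu_l}e_j^2\le2m\log|\mathcal M|/(\rho T)$. By Cauchy–Schwarz,

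$$\mathbb E\sum_{l<j}\mathbb E_{\nu_l}e_j\le m\sqrt{\frac{2\log|\mathcal M|}{\rho T}}.\tag{11}$$

**Error on the current epoch.** The distributions $\nu_1,\dots,\nu_m$ span a space of dimension at most $d$. For $h>1$ this follows from the factorization of $P_{h-1}$, and for $h=1$ they coincide. Choose among them a basis of maximal absolute determinant. By Cramer's rule, every $\nu_j$ has coefficients in $[-1,1]$ in this basis. Hence $\sum_s\max_j\nu_j(s)\le d$.

Put $\bar\nu_j=\max_{l\le j}\nu_l$ pointwise, and $\bar\nu_0=0$. Then $\nu_j\le(\bar\nu_j-\bar\nu_{j-1})+\sum_{l<j}\nu_l$. Since $0\le e_j\le1$,

$$\sum_j\mathbb E_{\nu_j}e_j\le d+\sum_j\sum_{l<j}\mathbb E_{\nu_l}e_j.$$

Together with (11), this proves (10). $\square$

## C LEMMAS

**Lemma C.1.** *The map $\mathcal T_\mu$ has a unique fixed point $\mathbf A(\mu)$, and this fixed point minimizes $L(\mu,\cdot)$. We have $0\le\Phi(\mu)\le B$ and $\mathbb E_\mu\beta_\mu\le\lambda d$. Moreover, for $\mathbf A\succ0$ and $0<y\le1$,*

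$$\mathcal T_\mu(\mathbf A)\succeq y\mathbf A\quad\Longrightarrow\quad\mathbf A(\mu)\succeq y^2\mathbf A.\tag{12}$$

*Proof.* The bracket in the definition of $L$ equals $\sum_i(\log x_i+1/x_i-1)$, where the $x_i$ are the eigenvalues of $B^2\mathbf A$. It is nonnegative, and it diverges as any $x_i$ tends to $0$ or $\infty$. So a minimizer exists and $\Phi\ge0$. Taking $\mathbf A=B^{-2}\mathbf I$ gives $\Phi\le B$. The gradient of $L$ with respect to $\mathbf A^{-1}$ is $\frac\lambda2(\mathcal T_\mu(\mathbf A)-\mathbf A)$, so the minimizer is a fixed point.

Let $\mathbf A'$ be any fixed point, and suppose that $\mathcal T_\mu(\mathbf A)\succeq y\mathbf A$. Let $c$ be the largest number in $(0,1]$ with $\mathbf A'\succeq c\mathbf A$. By (6), $\mathbf A'=\mathcal T_\mu(\mathbf A')\succeq\sqrt c\,y\mathbf A$. Hence $c\ge\sqrt c\,y$, that is, $c\ge y^2$. This proves (12). Taking $y=1$ and exchanging the roles of two fixed points proves uniqueness.

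Multiplying the fixed-point equation by $\mathbf A(\mu)^{-1}$ and taking traces gives $d\ge\mathbb E_\mu\beta_\mu/\lambda$. $\square$

**Lemma C.2.** *Let $\mathbf A'\succeq B^{-2}\mathbf I$.*

*(i) If $X(\mu,\mathbf A')\le\lambda/6$, then $\frac12\beta_\mu\le\beta_{\mathbf A'}\le2\beta_\mu$ everywhere.*

*(ii) In all cases, $\mathbb E_\mu(\beta_{\mathbf A'}-\beta_\mu)^2\le4B\,X(\mu,\mathbf A')$.*

*Proof.* Write $\mathbf A=\mathbf A(\mu)$, $\beta=\beta_\mu$, and $\beta'=\beta_{\mathbf A'}$. Let $\mathbf A^{1/2}(\mathbf A')^{-1}\mathbf A^{1/2}$ have orthonormal eigenvectors $v_i$ and eigenvalues $\sigma_i^2$, with $\sigma_i>0$. The point $\phi=0$ contributes nothing below. For $\phi\ne0$, put

$$p_i=\frac{(v_i^\top\mathbf A^{-1/2}\phi)^2}{\beta(\phi)^2},\qquad q_i=B^{-2}v_i^\top\mathbf A^{-1}v_i\ge0.$$

Then $\sum_ip_i=1$ and $\beta'=\beta\sqrt{\sum_ip_i\sigma_i^2}$. The fixed-point equation gives $\mathbb E_\mu[\beta p_i]=\lambda(1-q_i)$. Substituting into the definition of $L$,

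$$X(\mu,\mathbf A')=\mathbb E_\mu[\beta'-\beta]+\lambda\sum_i\Big[q_i\frac{\sigma_i^2-1}2-\log\sigma_i\Big].\tag{13}$$

For (i), use $\beta'\ge\beta\sum_ip_i\sigma_i$ and $(\sigma^2-1)/2\ge\sigma-1$ in (13). This gives

$$X(\mu,\mathbf A')\ge\lambda\sum_i(\sigma_i-1-\log\sigma_i).$$

Each summand is nonnegative, and it exceeds $1/6$ when $\sigma_i\notin[1/2,2]$. So all $\sigma_i$ lie in $[1/2,2]$, and so does $\beta'/\beta$.

For (ii), use $(\sigma^2-1)/2\ge\log\sigma$. The second term of (13) is then at least $-\mathbb E_\mu[\beta\sum_ip_i\log\sigma_i]$. By concavity of the logarithm, $\sum_ip_i\log\sigma_i\le\log(\beta'/\beta)$. Since $\log y\le2(\sqrt y-1)$,

$$X(\mu,\mathbf A')\ge\mathbb E_\mu\Big[\beta'-\beta-\beta\log\frac{\beta'}\beta\Big]\ge\mathbb E_\mu\big(\sqrt{\beta'}-\sqrt\beta\big)^2.$$

The claim follows because $(\sqrt{\beta'}+\sqrt\beta)^2\le4B$. $\square$

The constant in (ii) does not depend on $\lambda$. This is why the coefficient $80R$ in (4) does not grow as the target accuracy improves.

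**Lemma C.3.** *For any distributions $\mu,\nu$ and any bounded function $f$,*

$$|\mathbb E_\nu f-\mathbb E_\mu f|\le2D(\mu,\nu)\sqrt{\mathbb E_\nu f^2}+\|f\|_\infty D(\mu,\nu)^2.\tag{14}$$

*For distributions on the unit ball and $\mathbf A\succeq B^{-2}\mathbf I$,*

$$X(\nu,\mathbf A)\le2X(\mu,\mathbf A)+18B\,D(\mu,\nu)^2.$$

*Proof.* Write $\nu-\mu=2\sqrt\nu(\sqrt\nu-\sqrt\mu)-(\sqrt\nu-\sqrt\mu)^2$ and apply Cauchy–Schwarz. This proves (14).

Now take $f=\beta_{\mathbf A}-\beta_\nu$, and abbreviate $D=D(\mu,\nu)$. We have $|f|\le B$, and $\mathbb E_\nu f^2\le4BX(\nu,\mathbf A)$ by Lemma C.2(ii). Therefore

$$\begin{aligned}X(\nu,\mathbf A)&=L(\mu,\mathbf A)-L(\mu,\mathbf A(\nu))+\mathbb E_\nu f-\mathbb E_\mu f\\&\le X(\mu,\mathbf A)+4D\sqrt{BX(\nu,\mathbf A)}+BD^2\\&\le X(\mu,\mathbf A)+\tfrac12X(\nu,\mathbf A)+9BD^2.\end{aligned}$$

Rearranging completes the proof. $\square$

**Lemma C.4.** *If $\hat\mu$ is the empirical distribution of $n$ independent samples from $\mu$, then $\mathbb EX(\mu,\mathbf A(\hat\mu))\le Bd/n$.*

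*Proof.* Let the samples be $\phi_1,\dots,\phi_n$. Put $\hat{\mathbf A}=\mathbf A(\hat\mu)$ and $\ell_i=\beta_{\hat\mu}(\phi_i)/(\lambda n)$. Lemma C.1 gives $\sum_i\ell_i\le d$.

Let $\hat\mu^i$ be obtained by replacing $\phi_i$ with an independent copy. Since $\phi_i\phi_i^\top\preceq\beta_{\hat\mu}(\phi_i)^2\hat{\mathbf A}$, we have $\mathcal T_{\hat\mu^i}(\hat{\mathbf A})\succeq(1-\ell_i)\hat{\mathbf A}$. If $\ell_i<1$, then (12) yields

$$(1-\ell_i)\,\beta_{\hat\mu^i}(\phi_i)\le\beta_{\hat\mu}(\phi_i).$$

This inequality is trivial if $\ell_i\ge1$. In both cases, $\beta_{\hat\mu^i}(\phi_i)-\beta_{\hat\mu}(\phi_i)\le B\ell_i$.

The sample $\phi_i$ is independent of $\hat\mu^i$, which has the same law as $\hat\mu$. Averaging over $i$ gives

$$\mathbb E\big[L(\mu,\hat{\mathbf A})-L(\hat\mu,\hat{\mathbf A})\big]\le\frac{Bd}n.$$

Finally, $\mathbb EL(\hat\mu,\hat{\mathbf A})\le\mathbb EL(\hat\mu,\mathbf A(\mu))=\Phi(\mu)$. $\square$

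## D PROOFS FOR THE APPLICATIONS

### D.1 PROOF OF COROLLARY 5.1

Parameters at different steps are disjoint. So the log-probability of a trajectory has a gradient of squared norm at most $2H$ and a Hessian of norm at most $1$. It follows that $\theta\mapsto\tilde J_k(\pi_\theta)$ is $R(2H+1)$-smooth. The regularizer is $\tau|\mathcal A|$-smooth, and $\tau|\mathcal A|\le1$. Hence $F_k(\theta)=\tilde J_k(\pi_\theta)+\Omega(\theta)$ is $4RH$-smooth.

Differentiating the square root of the trajectory law along the segment from $\theta_k$ to $\theta_{k+1}$ gives $D_k^2\le\frac H2\|\theta_{k+1}-\theta_k\|_2^2$. With $g_k=\nabla F_k(\theta_k)$, we obtain

$$F_k(\theta_{k+1})-F_k(\theta_k)-80RD_k^2\ge\eta\,g_k^\top\hat g_k-42RH\eta^2\|\hat g_k\|_2^2\ge\frac\eta2\big(\|g_k\|_2^2-\|\hat g_k-g_k\|_2^2\big).\tag{15}$$

Given the past, $\hat g_k$ is unbiased and has mean squared error at most $2HR^2/n$.

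Let $\nu_h$ be the law of $s_h$ under $\pi_k$, and let $\tilde Q_{k,h},\tilde V_{k,h}$ be the shaped values of $\pi_k$. The $(h,s,a)$ coordinate of $g_k$ is

$$\tau+\pi_{k,h}(a|s)\Big[\nu_h(s)\big(\tilde Q_{k,h}(s,a)-\tilde V_{k,h}(s)\big)-\tau|\mathcal A|\Big].$$

If $\|g_k\|_2<\tau$, every bracket is negative, as in the log-barrier argument of [5]. Maximizing over $a$ and summing over $s$ then shows that the gap is at most $\tau S|\mathcal A|=\lambda$. Hence $\|g_k\|_2\ge\tau$ in every round counted by $N$.

Now sum (15) over $k$ and take expectations. The regularizer telescopes to $\Omega(\theta_{K+1})-\Omega(0)\le0$. This gives (4) with $\kappa=\eta\tau^2/2\le\lambda$ and $\xi=\eta HR^2/n=R/(160n)$. The remaining claims follow from (5) with $m=1$, $d=S$, and $R=8H\sqrt S$. $\square$

### D.2 PROOF OF PROPOSITION 5.2

Fix $\pi\in\mathcal C_k$. Put $f_h(s)=\sum_a(\pi_h-\pi_{k,h})(a|s)\tilde Q_{k,h}(s,a)$. Let $Z$ be the KL divergence between the trajectory laws of $\pi_k$ and $\pi$, in that order. By the chain rule, $U_k(\pi)=\sum_h\mathbb E^{\pi_k}f_h(s_h)-\gamma Z$.

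The performance difference identity [4] states that $\tilde J_k(\pi)-\tilde J_k(\pi_k)=\sum_h\mathbb E^\pi f_h(s_h)$. We have $|f_h|\le R$, and Pinsker's inequality gives $\mathbb E^{\pi_k}f_h(s_h)^2\le R^2Z/2$. The squared Hellinger distance between the two trajectory laws is at most $Z$. So (14) bounds $|\mathbb E^\pi f_h-\mathbb E^{\pi_k}f_h|$ by $3RZ$. Taking $\pi=\pi_{k+1}$,

$$\tilde J_k(\pi_{k+1})-\tilde J_k(\pi_k)\ge U_k(\pi_{k+1})+(\gamma-3RH)Z\ge U_k(\pi_{k+1})+80RD_k^2.\tag{16}$$

Since $U_k(\pi_k)=0$, the supremum of $U_k$ over $\mathcal C_k$ is nonnegative. Suppose that the gap exceeds $\lambda$ at step $h$. The rule $u^\rho$ then has mean advantage at least $\lambda-\lambda/4-|\mathcal A|\rho R=\lambda/2$. At each state, the KL divergence from $\pi_{k,h}$ to the mixture is at most the corresponding $\chi^2$ divergence, which is at most $2t^2/\rho$. The mixture therefore has surrogate value at least

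$$\frac{t\lambda}2-\frac{2\gamma t^2}\rho=\frac{\lambda^2\rho}{32\gamma}=\kappa.$$

Summing (16) over $k$ and taking expectations proves (4). $\square$

### D.3 PROOF OF COROLLARY 5.3

Set $\lambda=\varepsilon/(16dH)$, and let $\bar r_h(s,a)$ be the mean reward. Every shaped action-value function has the form

$$\bar r_h(s,a)+w^\top\phi^P(s,a)+\|\mathbf C\phi^{P'}(s,a)\|_2,$$

with $P,P'\in\mathcal M$, $\|w\|_2\le RB$, and $\|\mathbf C\|_{\rm op}\le7B$. Take $\lambda/16$-nets for $w$ and $\mathbf C$. The greedy rules of the resulting functions include one within $\lambda/4$ of greedy for $\tilde Q_{k,h}$.

Start from the uniform policy. Let $\mathcal C_k$ consist of $\pi_k$ and its one-step mixtures with these rules. This set is rich, and $\log|\mathcal C_k|=O(\log|\mathcal M|+d^2\log(RB/\lambda))$.

From one episode, an unbiased estimate of $U_k(\pi)$ is

$$\sum_h\left[\Big(\frac{\pi_h(a_h|s_h)}{\pi_{k,h}(a_h|s_h)}-1\Big)G_h-\gamma\,\mathrm{KL}\big(\pi_{k,h}(\cdot|s_h)\,\|\,\pi_h(\cdot|s_h)\big)\right],$$

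where $G_h$ is the observed return from step $h$. Its absolute value is at most $W=H(R+\gamma)/\rho$. By Hoeffding's maximal inequality, empirical maximization has $\xi\le2W\sqrt{2\log(2|\mathcal C_k|)/n}$.

In Theorems 4.4 and 4.5, choose $m=\lceil3dH/(\lambda\varepsilon)\rceil$ and $K=m\lceil6R/(\kappa\varepsilon)\rceil$. The two terms that do not involve $n$ are then at most $\varepsilon/3$ each. A polynomial $n$ makes the other terms sum to at most $\varepsilon/3$. Hence $p\le\varepsilon$. $\square$

## E PROOFS OF THE LOWER BOUNDS

### E.1 PROOF OF THEOREM 4.6

The states are three tracks $1,2,3$ and an absorbing state $\dagger$. The initial track is uniform. On track $i$, action $i$ stays on the track. Action $j\ne i$ is a *switch*: it moves to track $j$ with probability $q=15/16$, and to $\dagger$ otherwise. The last transition pays $1$ if it ends on a track, and all other rewards are zero. Thus $J^*=1$, and a deterministic policy that ever switches from at least one initial track loses at least $1/48$.

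Fix $\tilde r$, with optimal values $\tilde V^*,\tilde Q^*$. Define costs

$$c_h(s,a)=\tilde V_h^*(s)-\tilde Q_h^*(s,a)\in[0,2H].$$

The *loss* $\tilde V_h^*(s)-\tilde V_h^\pi(s)$ of a policy equals its expected remaining cost. All policies below take a zero-cost action at $\dagger$.

**Case 1: some switch has cost $c_h(i,j)\le\varepsilon_H$.** Take action $j$ at $(h,i)$, and zero-cost actions elsewhere. The loss from every state is at most $\varepsilon_H$, so the gap is too. Starting from track $i$, this policy switches at step $h$ or earlier.

**Case 2: every switch costs more than $\varepsilon_H$.** Then staying has cost zero. Let $C_h\in(\varepsilon_H,2H]$ be the largest cost of a switch at step $h$. We claim that some $h\le H-8$ satisfies

$$C_h\le\tfrac32\min\{C_{h+2},C_{h+4},C_{h+6},C_{h+8}\}.\tag{17}$$

Otherwise, backward induction gives $C_h>\varepsilon_H(3/2)^{\lfloor(H-h)/8\rfloor}$ for all $h$. This implies $C_1>2H$, a contradiction.

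Fix such an $h$. There are only three unordered pairs of tracks. So at two of the four later steps in (17), say $t_1<t_2$, a most expensive switch joins the same pair $\{i,j\}$. Let $l$ be the third track. Define $\pi$ after step $h$ as follows.

- On track $l$, always stay.
- On tracks $i$ and $j$, for each $t\in\{t_1,t_2\}$, go to the source of the expensive switch at step $t-1$, and take that switch at step $t$. Otherwise stay.

This is well defined because $t_1\ge h+2$ and $t_2\ge t_1+2$. From track $l$ at step $h+1$, the loss is zero. From track $i$ or $j$, at most one switch precedes step $t_1$, and at most three precede step $t_2$. The loss is therefore at least

$$qC_{t_1}+q^3C_{t_2}\ge\tfrac43q^3C_h.$$

Consequently, on any track at step $h$, taking action $i$ or $j$ and then following $\pi$ loses at least $\frac43q^4C_h\ge C_h$. Taking action $l$ loses at most $C_h$. Let $\pi$ take action $l$ on every track at step $h$, which is thus greedy for its own action values. At earlier steps, choose greedy actions by backward induction.

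The term in (1) is zero at every step up to $h$. After step $h$, the policy visits only $l$ and $\dagger$, where its loss is zero. Hence $\mathrm{gap}(\pi,\tilde r)=0$. It switches from at least two initial tracks, so $J(\pi)\le1-1/48$. $\square$

### E.2 PROOF OF THEOREM 4.7

The states are a corridor, $d-2$ rooms, and an absorbing state. There are $d-1$ actions. The agent starts in the corridor, where it can stay or enter any room. Every action in a room leads to the absorbing state. Let $r^0$ pay $1/2$ for any action taken in a room, and $1/2$ for any action taken in the corridor at step $H$. Every policy has return $1/2$ under $r^0$.

The action values of $\pi$ under $r^0+b^\pi$ are continuous in $\pi$. By Kakutani's fixed-point theorem, some policy $\pi$ is greedy for these values at every state and step.

A trajectory visits at most one of the $(d-2)(H-1)$ pairs consisting of a room and a step in $\{2,\dots,H\}$. So $\pi$ visits some such pair $(i,h)$ with probability at most $1/((d-2)(H-1))$. Choose an action $a^\circ$ with $\pi_h(a^\circ|i)\le1/2$, and put $\delta=\min\{1/2,(d-2)(H-1)\lambda\}$. Let $r$ agree with $r^0$, except that action $a$ at $(i,h)$ pays

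$$\tfrac12+\delta\big(\mathbf 1\{a=a^\circ\}-\pi_h(a^\circ|i)\big)\in[0,1].$$

The bonus $b^\pi$ is unchanged, and so are all state values of $\pi$. Action values change only at $(i,h)$, and by at most $\delta$. Hence

$$\mathrm{gap}(\pi,r+b^\pi)\le\frac{\delta}{(d-2)(H-1)}\le\lambda.$$

Finally, $J(\pi)=1/2$, whereas going to $(i,h)$ and taking $a^\circ$ earns at least $1/2+\delta/2$. $\square$
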